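# Saving a dimension: ε-approximators for clustering under an arbitrary norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Langberg and Schulman proved that, under any norm on $\mathbb R^d$, every measure can be replaced by $\tilde O(d^2k^3/\varepsilon^2)$ weighted points that preserve all $k$-median (or all $k$-means) costs up to a factor $1\pm\varepsilon$. Later work reduced this to $\tilde O(dk/\varepsilon^2)$.

We show that in each fixed dimension $d\ge3$, for every norm and every measure,
$$\tilde O\big(k\,\varepsilon^{-2(d-1)/(d+1)}\big)$$
points suffice. In particular, $\tilde O(k/\varepsilon)$ points suffice for every norm on $\mathbb R^2$ or $\mathbb R^3$. When distances are raised to a power $\alpha\ge2$, the exponent of $1/\varepsilon$ becomes $\alpha(d-1)/(\alpha+d-1)$. For $k$-means and all higher powers, the $\ell_1$ norm gives a matching lower bound when $k$ is large.

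The main ingredient is that the distance functions of any norm on $\mathbb R^d$ can be approximated from a linear space at the rate expected of Lipschitz functions of only $d-1$ variables.

## 1 Introduction

This paper is about quadrature rules with small relative error. We are given an exponent $\alpha>0$, an integer $k\ge1$, and

(a) a normed space $\mathcal X=(\mathbb R^d,\varrho)$, in which each finite set $C$ of *centers* has a distance function $\delta_C(x)=\min_{c\in C}\varrho(x-c)$;

(b) a probability measure $\mu$ on $\mathbb R^d$ with $\int\varrho^\alpha\,d\mu<\infty$.

The integrands form the family $W(\mathcal X,k,\alpha)=\{\delta_C^\alpha:1\le|C|\le k\}$. The cases $\alpha=1$ and $\alpha=2$ are $k$-median and $k$-means.

**Definition 1.** *A measure $\nu$ is an* ε-approximator *(or strong coreset) for $\mu$ if $\int g\,d\nu\in(1\pm\varepsilon)\int g\,d\mu$ for all $g\in W(\mathcal X,k,\alpha)$. Its* size *is the cardinality of its support.*

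The main theorem of Langberg and Schulman [16, Theorem 1.1] provides ε-approximators of size $\tilde O((\alpha^4+1)2^{4\alpha}d^2k^3/\varepsilon^2)$, whatever the norm. Put $\beta=\max\{\alpha,2\}$. For fixed $\alpha\ge1$, the best bound we know of for a general norm is
$$\tilde O\big(kd\cdot\min\{\varepsilon^{-\beta},\ k^{1-2/\beta}\varepsilon^{-2}\}\big).\tag{1.1}$$
It is due to Cohen-Addad, Saulpic and Schwiegelshohn [5] and to Hu, Huang, Li and Xu [10]. We ask for the true exponent of $1/\varepsilon$ when the dimension is fixed and the norm is arbitrary.

**1.1 The general approach: exact integration on a subspace.** We repeatedly discard a constant fraction of the support and reweight the rest. Partial coloring allows this while keeping the integral exact on a large linear space of functions. The error then depends on the distance of the integrands from that space, so the problem becomes one of Kolmogorov widths.

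A Lipschitz function of $d$ variables can be approximated from a $q$-dimensional space with error $q^{-1/d}$. Away from its centers, a distance function is determined by its values on a surrounding sphere, which suggests the rate $q^{-1/(d-1)}$. But the dependence on those values is nonlinear. A general norm also has no bound on its curvature, so its distance functions can have arbitrarily dense creases. We show that the suggested rate holds nonetheless, up to logarithms.

**1.2 Our results.** From now on, implied constants depend only on $d$ and $\alpha$. In particular they do not depend on the norm. The notation $\tilde O$ also hides a constant power of $\log(2k/\varepsilon)$.

**Theorem 1.1.** *Let $d\ge3$, $\alpha>0$ and $\beta=\max\{\alpha,2\}$. For every norm on $\mathbb R^d$, every $k\ge1$ and every $0<\varepsilon<1$, every $\mu$ has an ε-approximator of size*
$$\tilde O\Big(k\cdot\min\Big\{\varepsilon^{-\frac{\beta(d-1)}{\beta+d-1}},\ \big(k^{1-2/\beta}\varepsilon^{-2}\big)^{\frac{d-1}{d+1}}\Big\}\Big).$$
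*It is a probability measure supported in the support of $\mu$.*

Each term is polynomially smaller than its counterpart in (1.1). For $d\le2$ the bound for $d=3$ applies, since the norm extends to $\mathbb R^3$.

**Theorem 1.2.** *Let $d\ge3$, $\alpha>0$, and let $\varrho$ be the $\ell_1$ norm. For all $k\ge1$ and $0<\varepsilon<1$ there is a $\mu$ all of whose ε-approximators, wherever they are supported, have size*
$$\Omega\Big(k\cdot\min\Big\{k,\ \varepsilon^{-\frac{\alpha(d-1)}{\alpha+d-1}}\Big\}\Big).$$

Thus for $\alpha\ge2$, $\gamma=\alpha(d-1)/(\alpha+d-1)$ and $k\ge\varepsilon^{-\gamma}$, the worst-case size over all norms and measures is $\tilde\Theta(k\varepsilon^{-\gamma})$.

For $k$-median with $k\ge2$, approximators supported on the data need size $\Omega(k/\varepsilon)$ already on a line [11]. Among such approximators, our bound is therefore optimal up to logarithms for every norm in dimension at most 3.

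We do not claim optimality for $\alpha<2$ in dimension $d\ge4$, or for small $k$ in general. We also do not track the dependence of the constants on $d$, so (1.1) remains preferable in high dimension.

**1.3 Related work.** Feldman and Langberg [7] developed the sensitivity sampling of [16] into a general framework. The bound (1.1) uses only that $\mathcal X$ has doubling dimension $O(d)$. For $\alpha\ge2$ it is tight among doubling metrics whose dimension is at least of order $\log(1/\varepsilon)$ [10].

Exponents below 2 were known in special settings. Har-Peled and Kushal [8] obtained $O(k/\varepsilon)$ for $k$-median on the line. Huang, Huang, Huang and Wu [11] obtained $\tilde O(\sqrt d/\varepsilon)$ for one Euclidean center. Chakraborty, Mukherjee, Revankar and Tran [4] reached the exponent $2d/(d+1)$ in Euclidean space under assumptions on the data distribution.

Several of our tools are borrowed.

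- Sparsification by discrepancy appears in [18, 14, 11, 19], among other places.
- Our choice of which points to reweight follows the sensitivity bound of [16].
- Preserving the cluster masses and the cost of a reference solution, and covering the queries as in Section 6.3, follow [10]. The choice of a cheap representative for each class of queries is in [16].
- The lower bound uses the scheme of [12, 10], in which many centers are spent on a few of many distant clusters.
- The properties of the logarithmic Laplace transform in Section 2 are essentially known from Klartag [15] and Bubeck and Eldan [3]. They are a smooth counterpart of economic cap coverings [6, 1]. The partitions of unity are those of slowly varying metrics [9].

The principal new step is the width bound, Theorem 3.1.

**1.4 Layout of the paper.** Section 2 describes how to smooth a norm. Section 3 states our two technical theorems and derives Theorem 1.1 from them. Section 4 proves Theorem 1.2, and Sections 5 and 6 prove the technical theorems.

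## 2 Smoothing a norm

We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. Using an Auerbach basis, we assume $\|x\|_\infty\le\varrho(x)\le d\|x\|_\infty$. Let $B$ be the unit ball of $\varrho$ and $P$ the dual ball, so that $\varrho(x)=\max_{p\in P}\langle p,x\rangle$.

**2.1 Local norms.** Define
$$\Phi(\xi)=\log\Big(\frac1{\operatorname{vol}P}\int_Pe^{\langle p,\xi\rangle}dp\Big).$$
Let $\pi_\xi$ be the probability measure on $P$ with density proportional to $e^{\langle p,\xi\rangle}$. The derivatives of $\Phi$ at $\xi$ are the cumulants of $\pi_\xi$. In particular $p_\xi=\nabla\Phi(\xi)\in P$ is its mean, and $H(\xi)=\nabla^2\Phi(\xi)\succ0$ is its covariance. Put
$$|z|_\xi=\langle H(\xi)z,z\rangle^{1/2},\qquad Y_\xi(p)=\varrho(\xi)-\langle p,\xi\rangle\ge0,\qquad I(\xi)=\langle p_\xi,\xi\rangle-\Phi(\xi).$$

Under $\pi_\xi$, every affine function $Y$ of $p$ has a log-concave distribution. We use two classical inequalities for such variables, from [2] and [13] respectively:
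$$\mathbb E|Y|^j\le C_j(\mathbb E|Y|)^j,\qquad\text{and}\qquad\operatorname{Var}Y\le(\mathbb EY)^2\ \text{ if }Y\ge0.\tag{2.1}$$
The first, together with Hölder's inequality, gives
$$|\nabla^j\Phi(\xi)[z_1,\dots,z_j]|\lesssim|z_1|_\xi\cdots|z_j|_\xi\qquad(2\le j\le d+1).\tag{2.2}$$

**Lemma 2.1.** *There is a constant $r_0>0$ for which the following hold.*

*(a) $\langle p_\xi,\xi\rangle\ge\varrho(\xi)-d$ and $|\xi|_\xi\le d$. Also $0\le I(\xi)\le\varrho(\xi)-\Phi(\xi)\lesssim\log(2+\varrho(\xi))$.*

*(b) If $|h|_\xi\le r_0$, then $|\cdot|_{\xi+h}$ and $|\cdot|_\xi$ agree within a factor 2. Also $|\cdot|_{2\xi}\asymp|\cdot|_\xi$.*

*(c) $|\langle p-p_\xi,z\rangle|\lesssim|z|_\xi(1+Y_\xi(p))$ for all $p\in P$. Hence $\varrho(z)\lesssim(1+\varrho(\xi))|z|_\xi$. If $s\ge1/2$ and $|z|_\xi$ is below a small constant, then*
$$\varrho(s\xi+z)\le s\varrho(\xi)+\langle p_\xi,z\rangle+1/3.\tag{2.3}$$

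*(d) $\int_{\varrho(\xi)\le R}(1+\varrho(\xi))\det H(\xi)\,d\xi\lesssim\log(2+R)$.*

*Proof.* (a) Choose $p^*\in P$ with $\langle p^*,\xi\rangle=\varrho(\xi)$. The quantity
$$s^d\int_Pe^{s\langle p-p^*,\xi\rangle}dp=\int_{s(P-p^*)}e^{\langle u,\xi\rangle}du$$
is nondecreasing in $s$. Its logarithmic derivative at $s=1$ is $d-\mathbb E_{\pi_\xi}Y_\xi$. This proves the first claim, and (2.1) gives the second. Convexity and $\Phi(0)=0$ give $I\ge0$. Finally,
$$\varrho(\xi)-\Phi(\xi)=\int_0^1(\varrho(\xi)-\langle p_{s\xi},\xi\rangle)\,ds\le\int_0^1\min\{2\varrho(\xi),d/s\}\,ds.$$

(b) By (2.2), $|\frac d{ds}\log|z|_{\xi+sh}|\lesssim|h|_{\xi+sh}$. Taking $z=h$ shows that $1/|h|_{\xi+sh}$ has bounded derivative. So $|h|_{\xi+sh}\le2r_0$ on $[0,1]$ if $r_0$ is small, and integrating proves the first claim. For the second, take $h=\xi$ and use (a).

(c) We may assume $|z|_\xi=r_0$ in the first claim. By (a) and (b),
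$$\langle p_{\xi+z}-p_\xi,\xi+z\rangle=\int_0^1\langle H(\xi+sz)z,\xi+z\rangle\,ds\le4r_0(d+r_0).$$
Thus $\langle p,\xi+z\rangle\le\varrho(\xi+z)\le\langle p_\xi,\xi+z\rangle+O(1)$. This gives $\langle p-p_\xi,z\rangle\le Y_\xi(p)+O(1)$, and the same holds for $-z$.

Applying the first claim to $p$ and $-p$ bounds $\varrho(z)$. For small $|z|_\xi$ it also gives
$$\langle p,s\xi+z\rangle\le s\varrho(\xi)-sY_\xi(p)+\langle p_\xi,z\rangle+\tfrac13(1+Y_\xi(p)),$$
which implies (2.3).

(d) The map $\nabla\Phi$ is injective into $P$ and has Jacobian $\det H$. By (a), it sends $\{\varrho(\xi)\ge2^j\}$ to points of dual norm at least $1-d2^{-j}$. These points of $P$ have volume $O(2^{-j})$. Now sum over dyadic shells. ∎

**2.2 Partitions of unity.** Fix $c\in\mathbb R^d$ and $0<t\le1$. Attach to each point $y$ the norm $|\cdot|_{(y)}=|\cdot|_{t(y-c)}$, and let $dv_{c,t}(y)=\sqrt{\det H(t(y-c))}\,dy$.

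**Lemma 2.2.** *Fix a constant $0<r\le r_0$. For each $x$, the set $\{y:|x-y|_{(y)}\le r\}$ has $v_{c,t}$-measure $O(1)$. There are smooth functions $\theta^{c,t}_y\ge0$, supported in $\{x:|x-y|_{(y)}\le r\}$, such that $\int\theta_y^{c,t}(x)\,dv_{c,t}(y)=1$ for all $x$. Moreover $|\partial_z^j\theta^{c,t}_y|\lesssim1$ for $0\le j\le d$ and $|z|_{(y)}\le1$.*

*Proof.* Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1/4]$ and to 0 on $[1,\infty)$. Set $\theta^{c,t}_y(x)=\vartheta(|x-y|^2_{(y)}/r^2)/Z(x)$, where $Z(x)$ is the integral of the numerator against $dv_{c,t}(y)$.

By Lemma 2.1(b), the norms at $x$ and $y$ agree within a factor 2 whenever $x-y$ has length at most $r$ in either of them. So the numerator vanishes for $|x-y|_{(x)}>2r$ and equals 1 for $|x-y|_{(x)}\le r/4$. On the set in the statement, the density of $v_{c,t}$ is comparable to its value at $x$. This gives the measure bound and $Z\asymp1$. Differentiating under the integral bounds the derivatives of $Z$, and hence those of $\theta_y^{c,t}$. ∎

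When $c=0$ and $t=1$ we write simply $\theta_y$ and $v$.

## 3 ε-approximators, widths and thinning for $W(\mathcal X,k,\alpha)$

The proof of Theorem 1.1 has three steps. We first approximate distance functions, on a ball that is far from the centers, from one linear space. We then use such spaces to thin out a finitely supported measure. Finally we iterate. Throughout, $d\ge3$.

**3.1 Widths of distance functions.**

**Theorem 3.1.** *Let $\lambda$ be a finitely supported probability measure on $B$, and let $q\ge1$ be an integer. There is a subspace $V\subseteq L^2(\lambda)$ of dimension at most $q$ with the following property. For every finite $C$ with $\delta_C(0)\ge4$, and every smooth $\varphi:\mathbb R\to\mathbb R$ with $|\varphi^{(j)}|\le1$ for $1\le j\le d+1$,*
$$\operatorname{dist}_{L^2(\lambda)}(\varphi\circ\delta_C,\,V)\lesssim q^{-1/(d-1)}\log^3(2q).$$

The number of centers plays no role here. The proof is in Section 5.

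**3.2 Thinning.**

**Theorem 3.2.** *Let $s\in\{2,\beta\}$, and let the support of $\mu$ have $n\ge256k$ points. Some probability measure on at most $7n/8$ of these points is an $\varepsilon(n)$-approximator for $\mu$, where*
$$\varepsilon(n)=O\big(k^{1/s-1/\beta}\,(k/n)^{1/s+1/(d-1)}\log^6n\big).$$

The proof is in Section 6.

**3.3 Proof of Theorem 1.1.** We may assume that the support of $\mu$ has more than $k$ points. Then $\Delta=\inf_{|C|\le k}\int\delta_C^\alpha\,d\mu$ is positive.

Map each point to the nearest of the first $j$ terms of a dense sequence in the support. By dominated convergence, the $\alpha$-th moment of the displacement tends to 0 as $j\to\infty$. Since $\Delta>0$, the image measure is an $\varepsilon/3$-approximator for large $j$. (Use Minkowski's inequality if $\alpha\ge1$, and subadditivity of $u^\alpha$ otherwise.)

Fix $s\in\{2,\beta\}$ and put $b=1/s+1/(d-1)$. For a large constant $C_0$, let
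$$n_0=C_0\,k\,\big(k^{1/s-1/\beta}\varepsilon^{-1}\log^6(2k/\varepsilon)\big)^{1/b}.$$
Apply Theorem 3.2 until at most $n_0$ points remain. The support sizes decrease geometrically, so the errors sum to $O(\varepsilon(n_0))$. This is at most $\varepsilon/6$ if $C_0$ is large, so the final measure is an ε-approximator for $\mu$. The choices $s=\beta$ and $s=2$ give the two terms of Theorem 1.1. ∎

## 4 A lower bound for the $\ell_1$ norm

We prove Theorem 1.2. Let $n=\ell^{d-1}$ for an integer $\ell\ge1$, and suppose $4dn\le k$. Put
$$K=\lfloor k/2\rfloor,\qquad J=\lfloor k/(4dn)\rfloor,\qquad R=n^{1/\alpha},\qquad h=1/(4\ell).$$
Take $K$ axis-parallel unit cubes of dimension $d-1$ in the hyperplane $x_d=0$, at mutual distances greater than $R+d$. Let $\mu$ be Lebesgue measure on their union; normalizing it changes nothing. Split each cube into $n$ cells of side $4h$.

Let $\nu$ be an ε-approximator of size at most $Kn/4$. Call a cell *empty* if no point of $\operatorname{supp}\nu$ projects vertically into its interior. At least $K/2\ge J$ cubes have at least $n/2$ empty cells. Select $J$ such cubes, and define two sets of centers.

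- $C$ contains the midpoint of each unselected cube. For each cell of a selected cube, with midpoint $(y,0)$, it also contains the *guards* $(y\pm2he_j,R)$, $1\le j\le d-1$.
- $C'$ consists of $C$ and the points $(y,R)$ above the midpoints of the empty cells of the selected cubes.

Both sets have at most $K+2dnJ\le k$ points.

Let $x\in\operatorname{supp}\nu$, and let $(y,0)$ be the midpoint of an empty cell of a selected cube. Then $|x_j-y_j|\ge2h$ for some $j<d$, so one of the guards is closer to $x$ than $(y,R)$ is. Hence $C$ and $C'$ have the same cost under $\nu$.

Under $\mu$, the cost of $C$ is $O(K+JR^\alpha)=O(k)$. A point of the hyperplane within $h/2$ of such a midpoint has $\delta_C\ge R+3h/2$ and $\delta_{C'}\le R+h/2$. These points have measure $\Omega(J)$. So the two costs under $\mu$ differ by
$$\Omega(JhR^{\alpha-1})=\Omega\big(k\,n^{-1/\alpha-1/(d-1)}\big).$$
It follows that $\varepsilon\gtrsim n^{-1/\gamma}$, where $\gamma=\alpha(d-1)/(\alpha+d-1)$.

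Now choose $\ell$ maximal subject to $n\le\min\{k/(4d),c_0\varepsilon^{-\gamma}\}$, for a small constant $c_0$. Then no such $\nu$ exists, which proves the theorem. If no $\ell\ge1$ qualifies, the claimed bound is only $\Omega(k)$. That bound holds for any nonatomic $\mu$, because a measure on $k$ points gives cost zero to some $C$. ∎

## 5 Proof of Theorem 3.1

For bounded $q$ the constant functions suffice. It is therefore enough to construct a space of dimension $O(q)$ for each $q\ge2$.

**5.1 Step 1: separating scales.** Let $S$ be a $1/q$-net of the sphere $\{\varrho=4\}$, with $|S|\lesssim q^d$. For $c\in S$ put $a_c=\delta_C(c)$. The segment from $x\in B$ to its nearest center meets this sphere. So $\min_{c\in S}(a_c+\varrho(x-c))$ is within $2/q$ of $\delta_C(x)$.

For real $N\in[1,q]$, define the soft minimum
$$F(x)=-\frac1d\log\sum_{c\in S}\exp\big(-d[Na_c+\Phi(x-Nc)]\big),\qquad f_N(x)=F(Nx)/N.$$
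Lemma 2.1(a) gives
$$|f_N-\delta_C|\lesssim(\log q)/N\quad\text{on }B.\tag{5.1}$$
Put
$$A_c(x)=Na_c+\Phi(x-Nc)-F(x),\qquad w_c=e^{-dA_c},\qquad G(x)=\sum_cw_c(x)\big(A_c(x)+I(x-Nc)\big).$$
Then $\sum_cw_c=1$ and $A_c\ge0$. Also $\nabla F=\sum_cw_cp_{x-Nc}\in P$, so $F$ is 1-Lipschitz for $\varrho$.

Differentiation gives $N\partial_N[F(Nx)]=\sum_cw_c(Nx)(Na_c+\langle p_{N(x-c)},N(x-c)\rangle)$. Subtracting $F(Nx)$, we obtain
$$\partial_Nf_N(x)=N^{-2}G(Nx).\tag{5.2}$$

The following estimate is the heart of the proof. Its exponent is $d-1$, where a general Lipschitz function would give $d$.

**Lemma 5.1.** *There is a function $\sigma\ge0$ on $\mathbb R^d$, depending only on $\varrho$ and $q$, with $\int\sigma\lesssim\log q$ and the following property. For every $N\in[1,q]$ and every finitely supported signed measure $m$ on $NB$, with Fourier transform $\hat m$,*
$$\Big|\int\varphi'(F/N)\,G\,dm\Big|^2\lesssim N^{d-1}\log^3q\int|\hat m(\omega)|^2\sigma(\omega)\,d\omega.$$

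We first deduce the theorem. Let $N_0=q^{1/(d-1)}$, and define quadratic forms on $L^2(\lambda)$ by
$$\mathcal Q_N(u)=\int\Big|\int u(x)e^{-iN\langle\omega,x\rangle}d\lambda(x)\Big|^2\sigma(\omega)\,d\omega,\qquad\mathcal Q=\int_1^{N_0}\mathcal Q_N\,\frac{dN}N.$$
Each $\mathcal Q_N$ has trace $\int\sigma$, so $\mathcal Q$ has trace $O(\log^2q)$. Let $V_0$ be spanned by its $q$ leading eigenvectors, or by all of them if there are fewer. A unit vector $u\perp V_0$ then has $\mathcal Q(u)\lesssim(\log^2q)/q$. By (5.2), Lemma 5.1, Cauchy–Schwarz and $d\ge3$,
$$|\langle u,\varphi(f_{N_0})-\varphi(f_1)\rangle|\lesssim\log^{3/2}q\int_1^{N_0}N^{\frac{d-3}2}\mathcal Q_N(u)^{1/2}\,\frac{dN}N\lesssim\frac{N_0^{(d-3)/2}\log^3q}{\sqrt q}=\frac{\log^3q}{N_0}.$$
This bounds the distance of $\varphi(f_{N_0})-\varphi(f_1)$ from $V_0$.

Since $P$ is bounded, $\varphi(f_1)$ has bounded second derivatives. Let $V_1$ consist of the piecewise affine functions on a uniform grid of $O(q)$ cubes covering $B$. It approximates $\varphi(f_1)$ within $O(q^{-2/d})=O(1/N_0)$. By (5.1), the space $V_0+V_1$ is as required.

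It remains to prove Lemma 5.1. Fix $N$, and **rename $Nc$ as $c$ and $Na_c$ as $a_c$.** Put $\Omega=2NB$. Then $\varrho(c)=4N$, and $2N\le\varrho(x-c)\le6N$ on $\Omega$. Let $\eta$ be a smooth function with bounded derivatives that equals 1 on $B$ and is supported in $2B$. Define
$$g_c(x)=\eta(x/N)\,\varphi'(F(x)/N)\,w_c(x)\big(A_c(x)+I(x-c)\big).$$
The integrand in Lemma 5.1 equals $\sum_cg_c$ on $NB$.

**5.2 Step 2: following the rays from a center.** Fix $c$. For $0<t\le1$ and $\xi=t(x-c)$, define the *deficit*
$$D_{c,t}(x)=2\varrho(\xi)-F(x+\xi)+F(x-\xi).$$
It measures how far $F$ is from growing at full speed along the ray from $c$ through $x$. Since $F$ is 1-Lipschitz, the deficit is nonnegative and nondecreasing in $t$. We show that it is stable, that it is usually small, and that $g_c$ is smooth wherever it is small.

**Claim 1.** *There is a constant $r\in(0,r_0]$ such that, if $t\le1/2$ and $|x-y|_{t(y-c)}\le r$, then*
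$$D_{c,t/2}(x)\le D_{c,t}(y)+1\qquad\text{and}\qquad D_{c,t}(y)\le D_{c,2t}(x)+1.$$

*Proof.* We prove the first inequality for all $t\le1$. The second then follows by exchanging $x$ and $y$, using Lemma 2.1(b) and decreasing $r$.

Put $z=x-y$, $\xi=t(y-c)$ and $\xi'=t(x-c)/2$. The path $y-\xi,\ x-\xi',\ x+\xi',\ y+\xi$ has increments
$$\xi/2+(1-t/2)z,\qquad\xi+tz,\qquad\xi/2-(1+t/2)z.$$
The multiples of $z$ sum to zero. So by (2.3) the path has length at most $2\varrho(\xi)+1$. The increase of $F$ along it is at most its length minus $D_{c,t/2}(x)$. That increase equals $2\varrho(\xi)-D_{c,t}(y)$. ∎

**Claim 2.** *For $t\le1/2$,*
$$\sum_c\int_{\Omega\cap\{D_{c,t}\ge1\}}w_c\,dx\lesssim tN^d.$$

*Proof.* Put $\zeta=x-c$ and $U(s)=s^{-d^2}w_c(c+s\zeta)$. By Lemma 2.1(a),
$$(\log U)'(s)=-d\Big[\frac ds+\langle p_{s\zeta},\zeta\rangle-\langle\nabla F(c+s\zeta),\zeta\rangle\Big]\le-d\big[\varrho(\zeta)-\langle\nabla F(c+s\zeta),\zeta\rangle\big]\le0.$$
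So $U$ is nonincreasing, and $U(1+t)\le e^{-dD_{c,t}(x)}U(1-t)$. Therefore
$$w_c(x)\,\mathbf 1[D_{c,t}(x)\ge1]\le2\big(U(1-t)-U(1+t)\big).$$
The homothety with center $c$ and ratio $1-t$ maps $\Omega$ into $(1+t)\Omega$. The one with ratio $1+t$ maps $\Omega$ onto a superset of $(1-t)\Omega$. Integrate over $x\in\Omega$, change variables, and use $\sum_cw_c=1$. The sum in the claim is at most
$$2\operatorname{vol}(\Omega)\Big[\frac{(1+t)^d}{(1-t)^{d^2+d}}-\frac{(1-t)^d}{(1+t)^{d^2+d}}\Big]\lesssim tN^d.\qquad∎$$

Put $\bar w_c=w_c+q^{-2d}$, so that $\sum_c\bar w_c\lesssim1$.

**Claim 3.** *Let $x\in\Omega$, $t\le1$ and $D_{c,t}(x)\le3$. Put $\xi=t(x-c)$. If $|z|_\xi\le1$, then $|\partial_z^jg_c(x)|\lesssim\bar w_c(x)\log q$ for $0\le j\le d$.*

*Proof.* Keep $\xi$ fixed. For each net point $b$, let $\tau_b(s)$ be the mean of $Y_\xi$ under $\pi_{x-b+s\xi}$, and put $\tau_b=\tau_b(0)$. The derivative $\tau_b'(s)$ is minus the variance of $Y_\xi$. So (2.1) gives $\tau_b'(s)\ge-\tau_b(s)^2$, whence $\tau_b(s)\ge\tau_b/(1+s\tau_b)$. Integrating,
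$$\varrho(\xi)-\Phi(x+\xi-b)+\Phi(x-b)=\int_0^1\tau_b(s)\,ds\ge\log(1+\tau_b).$$
Multiply by $d$, exponentiate, and average with the weights $w_b(x)$:
$$\sum_bw_b(x)(1+\tau_b)^d\le e^{d[\varrho(\xi)-F(x+\xi)+F(x)]}\le e^{dD_{c,t}(x)}\lesssim1.\tag{5.3}$$

Let $u_b(y)=a_b+\Phi(y-b)-\langle p_\xi,y\rangle$ and $Z=\sum_be^{-du_b}$. For $j\ge1$, $\partial_z^ju_b(x)$ is the $j$-th cumulant of $\langle p-p_\xi,z\rangle$ under $\pi_{x-b}$. By Lemma 2.1(c) and (2.1), it is $O((1+\tau_b)^j)$. The chain rule and (5.3) now give $|\partial_z^jZ(x)|\lesssim Z(x)$ for $j\le d$.

Call a function *tame* if its derivatives of orders $1,\dots,d$ along $z$ at $x$ are $O(1)$. We have shown that $\log Z$ is tame. We now treat the factors of $g_c$, writing $\zeta=x-c$.

- Lemma 2.1(a) gives $\tau_c\le td$. So $u_c$ is tame, and so is $A_c=u_c+\frac1d\log Z$. Hence $|\partial_z^jw_c|\lesssim w_c$.
- We have $|z|_\zeta^2=\partial_z^2u_c(x)\lesssim1$ and $|\zeta|_\zeta\le d$. Also
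$$\partial_z^jI(\zeta)=\nabla^{j+1}\Phi(\zeta)[z,\dots,z,\zeta]+(j-1)\nabla^j\Phi(\zeta)[z,\dots,z].$$
So $I(\cdot-c)$ is tame by (2.2).
- Lemma 2.1(c) gives $\varrho(z)\lesssim N$. Since $F=\langle p_\xi,\cdot\rangle-\frac1d\log Z$, the bounded functions $\eta(\cdot/N)$ and $\varphi'(F/N)$ are tame.

By the product rule, $|\partial_z^jg_c|\lesssim w_c(1+A_c+I(\zeta))$. Finally, $I(\zeta)\lesssim\log q$ and $w_cA_c=\frac1dw_c\log(1/w_c)\lesssim\bar w_c\log q$. ∎

**5.3 Step 3: proof of Lemma 5.1.** Use Lemma 2.2 with the constant $r$ of Claim 1, and define
$$\chi_{c,t}(x)=\int_{\{D_{c,t}\le2\}}\theta_y^{c,t}(x)\,dv_{c,t}(y).$$
Its derivatives up to order $d$ are bounded with respect to $|\cdot|_{t(x-c)}$. By Claim 1, it equals 0 on the open set $\{D_{c,t/2}>3\}$ and 1 on the open set $\{D_{c,2t}<1\}$.

Let $t$ range over the powers of two with $1/(200N)<t\le t_0=1/64$. For the smallest such $t$ we have $D_{c,2t}\le48tN<1$ on $\Omega$, so $\chi_{c,t}=1$ there. Put $\psi_{c,t_0}=\chi_{c,t_0}$, and $\psi_{c,t}=\chi_{c,t}-\chi_{c,2t}$ for $t<t_0$. Then $\sum_t\psi_{c,t}=1$ on $\Omega$.

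Let $E_{c,t}=\Omega\cap\operatorname{supp}\psi_{c,t}$. On this set $D_{c,t/2}\le3$, and also $D_{c,4t}\ge1$ if $t<t_0$. Claim 2 and $|S|q^{-2d}\lesssim t$ give
$$\sum_c\int_{E_{c,t}}\bar w_c\,dx\lesssim tN^d.\tag{5.4}$$
For $t=t_0$ this inequality is trivial.

We now group the terms by the local norm in which they are smooth. For $\xi\in\mathbb R^d$, let
$$h_\xi(x)=\sum_{c,t}\theta_\xi(t(x-c))\,\psi_{c,t}(x)\,g_c(x).$$
Then $\int h_\xi\,dv(\xi)=\sum_cg_c$. Let $\Gamma_\xi(x)$ be the maximum of $|\partial_z^jh_\xi(x)|$ over $0\le j\le d$ and $|z|_\xi\le1$. By Lemma 2.1(b), and Claim 3 applied with $t/2$,
$$\Gamma_\xi(x)\lesssim\log q\sum_{c,t}\bar w_c(x)\,\mathbf 1[x\in E_{c,t}]\,\mathbf 1[\,|t(x-c)-\xi|_\xi\le r\,].\tag{5.5}$$

In a nonzero term, Lemma 2.1(b,c) gives $1+\varrho(\xi)\asymp1+t\varrho(x-c)\asymp tN$. So $h_\xi=0$ outside a ball $\Xi=\{\varrho(\xi)\le O(q)\}$. Moreover, for each $\xi$ only $O(1)$ values of $t$ contribute, so $\Gamma_\xi\lesssim\log q$. Bound one factor of $\Gamma_\xi^2$ in this way and the other by (5.5). The measure bound in Lemma 2.2 and (5.4) yield
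$$\iint\frac{\Gamma_\xi(x)^2}{1+\varrho(\xi)}\,dx\,dv(\xi)\lesssim\log^2q\sum_t\frac{tN^d}{tN}\lesssim N^{d-1}\log^3q.\tag{5.6}$$

Put $M_\xi(\omega)=(1+\langle H(\xi)^{-1}\omega,\omega\rangle)^d$, and define
$$\sigma(\omega)=\int_\Xi\frac{1+\varrho(\xi)}{M_\xi(\omega)}\,dv(\xi).$$
We have $\int d\omega/M_\xi(\omega)\asymp\sqrt{\det H(\xi)}$. So Lemma 2.1(d) gives $\int\sigma\lesssim\log q$.

Apply Plancherel's theorem to derivatives along a basis that is orthonormal for $|\cdot|_\xi$. Mixed derivatives are controlled by $\Gamma_\xi$ through polarization, so
$$\int|\hat h_\xi|^2M_\xi\,d\omega\lesssim\int\Gamma_\xi^2\,dx.$$
By Fourier inversion and Cauchy–Schwarz,
$$\Big|\int\sum_cg_c\,dm\Big|^2\lesssim\Big(\int_\Xi\int|\hat h_\xi||\hat m|\,d\omega\,dv\Big)^2\le\Big(\int_\Xi\int\frac{|\hat h_\xi|^2M_\xi}{1+\varrho(\xi)}\,d\omega\,dv\Big)\int|\hat m|^2\sigma\,d\omega.$$
Together with (5.6), this proves Lemma 5.1, and hence Theorem 3.1. ∎

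## 6 Proof of Theorem 3.2

We use the partial coloring theorem of Lovett and Meka, with its boundary tolerance sent to zero by compactness.

**Lemma 6.1 ([17]).** *Let $X$ be finite. Suppose that finitely many vectors $v_j\in\mathbb R^X$ and numbers $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le|X|/16$. Then some $\chi\in[-1,1]^X$ has $|\langle\chi,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$, and has at least $|X|/2$ coordinates equal to $\pm1$.*

Write $\mu_x$ for the mass of $x$. Put $M=n/k$, $L=\log n$ and $\kappa=\min\{\alpha,1\}$. Let $T$ be the least power of two with $T\ge n^{1/\kappa}$. We will repeatedly use the elementary bound
$$|y^\alpha-y'^\alpha|\lesssim(|y-y'|/u)^\kappa u^\alpha\qquad(0\le y,y'\lesssim u).\tag{6.1}$$

**6.1 Step 1: the functions integrated exactly.** Let $A$ be a set of at most $k$ centers whose cost $\Delta$ is within a factor 2 of the infimum. Put $r=\delta_A$.

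For a half-open dyadic cube $Q$, let $|Q|$ be $d$ times its side length; this bounds its diameter. The maximal dyadic cubes $K$ with $\operatorname{dist}(K,A)\ge10|K|$ partition $\mathbb R^d\setminus A$. We call them *Whitney cubes*. Assign all points $x$ of such a cube to one point $a(x)\in A$ that is nearest to $K$. Then
$$10|K|\le r(x)\le22|K|,\qquad\varrho(x-a(x))\le23|K|\qquad(x\in K).$$
Put $a(x)=x$ for $x\in A$, and let $U_a=\{x:a(x)=a\}$.

Let $X$ be the set of support points outside $A$ that satisfy
$$\mu_xr(x)^\alpha\le8\Delta/n\qquad\text{and}\qquad\mu_x\le8\mu(U_{a(x)})/M.\tag{6.2}$$
Each inequality fails for at most $n/8$ points, so $|X|\ge n/2$. Only the weights on $X$ will change.

A *candidate* is a dyadic subcube $Q$ of a Whitney cube $K$ with $|Q|\ge|K|/T$. For each candidate put
$$n_Q=|X\cap Q|,\qquad q_Q=\lfloor n_Q/(64(1+\log_2T))\rfloor.$$
If $n_Q>0$, let $\lambda_Q$ be $\mu$ conditioned on $X\cap Q$.

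If $q_Q<3$, put $V_Q=\{0\}$. Otherwise let $x_Q$ be the midpoint of $Q$, and rescale $x_Q+|Q|B$ to $B$. Apply Theorem 3.1 to $\lambda_Q$ with $q=q_Q-2$. Let $V_Q$ be spanned by the resulting space and the functions $1$ and $r^\alpha$ on $X\cap Q$. Extend its members by zero to $X$.

Let $\mathcal V\subseteq\mathbb R^X$ be spanned by all the $V_Q$, the indicators of the sets $U_a$, and $r^\alpha$. Each point of $X$ lies in $1+\log_2T$ candidates, so
$$\dim\mathcal V\le|X|/64+k+1\le|X|/32.$$

**6.2 Step 2: approximating one integrand.** Fix $C$ with $|C|\le k$, and put
$$f=\delta_C,\qquad e=f+r,\qquad\Lambda=\int f^\alpha\,d\mu,\qquad R(x)=f(x)^\alpha-f(a(x))^\alpha-r(x)^\alpha.$$
Then $f^\alpha-R\in\mathcal V$. Since $\Delta\le2\Lambda$ and $f(a(x))\lesssim e(x)$,
$$\sum_a\mu(U_a)f(a)^\alpha\lesssim\int e^\alpha\,d\mu\lesssim\Lambda.\tag{6.3}$$
Also $e(x)\lesssim r(x)+f(a(x))$, so (6.2) gives
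$$\mu_xr(x)^\alpha\lesssim\Lambda/n\qquad\text{and}\qquad\mu_xe(x)^\alpha\lesssim\Lambda/M\qquad(x\in X).\tag{6.4}$$
By (6.1) and $\alpha/\beta\le\kappa$,
$$|R|\lesssim(r/e)^\kappa e^\alpha\le E,\qquad\text{where }E=(r/e)^{\alpha/\beta}e^\alpha.\tag{6.5}$$
On a Whitney cube, each of $r$, $e$ and $E$ is constant up to a bounded factor.

Let $s'=s/(s-1)$ and $\beta'=\beta/(\beta-1)$, so that $\beta'\le s'\le2$.

**Lemma 6.2.** *There are $g\in\mathcal V$ and $v,u\in\mathbb R^X$ with $\mu_xR(x)=\mu_xg(x)+v_x+u_x$ for all $x\in X$, and*
$$\|u\|_1\lesssim\Lambda/n,\qquad\|v\|_{s'}\lesssim L^5\Lambda\,k^{-1/\beta}M^{-1/s-1/(d-1)}.$$

*Proof.* Call a Whitney cube $K$ *active* if some $z\in A\cup C$ satisfies
$$\operatorname{dist}(z,K)\le30|K|\qquad\text{and}\qquad|K|/T\le e(z)\le T|K|.$$
Each $z$ accounts for $O(L)$ sizes and $O(1)$ cubes of each size. So there are $O(kL)$ active cubes.

**Case A: inactive cubes.** We show that $|R(x)|\lesssim e(x)^\alpha/n$ for $x$ in an inactive cube $K$. If $f(a(x))>T|K|$, then $e(x)\gtrsim Tr(x)$, and (6.5) suffices.

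Otherwise, inactivity forces $f(a(x))<|K|/T$. The point $a'\in A$ nearest to $x$ then has $f(a')\le46|K|$, and so $f(a')<|K|/T$ as well. Thus $f(x)\le r(x)+|K|/T$. The center $c\in C$ nearest to $x$ is therefore within $23|K|$ of $x$, and has $r(c)\le45|K|$. Inactivity forces $r(c)<|K|/T$, so $f(x)\ge r(x)-|K|/T$. Now (6.1) gives the bound.

Let $u_x=\mu_xR(x)$ on inactive cubes, and $u_x=0$ elsewhere. By (6.3), $\|u\|_1\lesssim\Lambda/n$.

**Case B: active cubes.** Partition each active $K$ into the maximal candidates $Q$ that satisfy $\operatorname{dist}(Q,C)\ge4|Q|$ or $|Q|=|K|/T$. Call those that meet $X$ *pieces*.

If a piece is not $K$ itself, its parent $Q'$ is within $4|Q'|$ of some $c\in C$. Then $r(c)\asymp|K|$, which leaves $O(L)$ possible sizes for $Q'$ given $c$. So there are $O(kL)$ pieces in all.

We claim that each piece has a $g_Q\in V_Q$ with
$$\|R-g_Q\|_{L^2(\lambda_Q)}\lesssim L^4\,n_Q^{-1/(d-1)}E(x_Q).\tag{6.6}$$
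If $q_Q<3$, then $n_Q\lesssim L$, and (6.5) suffices. Otherwise $f^\alpha-R$, restricted to $Q$, lies in $V_Q$, so we need only approximate $f^\alpha$.

- If $\operatorname{dist}(Q,C)<4|Q|$, then $f\le5|K|/T$ on $Q$. So $f^\alpha\lesssim r^\alpha/n\le E/n$ there.
- Otherwise put $y_0=f(x_Q)/|Q|\ge4$. On $[y_0-1,y_0+1]$, the function $y^\alpha$ agrees with $O(y_0^{\alpha-1})$ times a function $\varphi$ allowed in Theorem 3.1. That theorem gives error $O(L^3q_Q^{-1/(d-1)}|Q|f(x_Q)^{\alpha-1})$. Here $q_Q\gtrsim n_Q/L$. Since $|Q|\le\min\{r,f\}$ at $x_Q$, we also have $|Q|f^{\alpha-1}\le r^\kappa e^{\alpha-\kappa}\le E$ there.

This proves (6.6). Put $g=\sum_Qg_Q$. Let $v_x=\mu_x(R(x)-g(x))$ on the pieces, and $v_x=0$ elsewhere.

**Summing over the pieces.** Let $\Lambda_Q=\mu(X\cap Q)\,e(x_Q)^\alpha$. We have the identity
$$\mu_x^{s'-1}E^{s'}=(\mu_xr^\alpha)^{s'/\beta}(\mu_xe^\alpha)^{s'/\beta'-1}e^\alpha.$$
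Together with (6.4), (6.6) and $s'\le2$, it gives
$$\|v\|_{s'}^{s'}\lesssim L^{4s'}(\Lambda/n)^{s'/\beta}(\Lambda/M)^{s'/\beta'-1}\sum_Q\Lambda_Q\,n_Q^{-s'/(d-1)}.\tag{6.7}$$
By (6.3), $\sum_Q\Lambda_Q\lesssim\Lambda$. We also claim that
$$\sum_Q\Lambda_Q/n_Q\lesssim L\Lambda/M.\tag{6.8}$$
Let $Q\subseteq K\subseteq U_a$. Then $\Lambda_Q/n_Q\lesssim\max_{x\in X\cap Q}\mu_x(r(x)^\alpha+f(a)^\alpha)$. There are two possibilities.

- If $f(a)\le30|K|$, this is $O(\Lambda/n)$. These pieces contribute $O(kL\Lambda/n)=O(L\Lambda/M)$.
- If $f(a)>30|K|$, then $f\ge7|K|$ on $K$, so $Q=K$. Since $K$ is active, $f(a)\lesssim T|K|$. Each $a$ therefore has $O(L)$ such pieces. By (6.2), each contributes $O(\mu(U_a)f(a)^\alpha/M)$, and (6.3) bounds the total.

This proves (6.8). Since $s'\le2\le d-1$, Hölder's inequality bounds the sum in (6.7) by $O(L\Lambda M^{-s'/(d-1)})$. Substituting $n=kM$ and $1/\beta'-1/s'=1/s-1/\beta$ finishes the proof. ∎

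**6.3 Step 3: covering the family.** Write $R_C$ and $\Lambda_C$ to display the dependence on $C$.

**Lemma 6.3.** *There is a family of $e^{O(kL)}$ sets of at most $k$ centers with the following property. For every $C$ with $|C|\le k$, some member $C'$ has $\Lambda_{C'}\le2\Lambda_C$ and*
$$\sum_{x\in X}\mu_x|R_C(x)-R_{C'}(x)|\lesssim\Lambda_C/n.$$

*Proof.* For each $x\in X$ and $y\in\{x,a(x)\}$, take the closed ball of radius $2Tr(x)$ about $y$. Partition it into $O(T^{2d})$ parts of diameter at most $r(x)/T$. Order these balls by increasing radius. The *type* of a point $c$ records the first ball containing $c$ and the part containing it, or the fact that there is no such ball.

Let $c$ and $c'$ have the same type, and consider any of the pairs $(x,y)$. Then
$$\big|\min\{\varrho(c-y),2Tr(x)\}-\min\{\varrho(c'-y),2Tr(x)\}\big|\le r(x)/T.$$
Indeed, either both points lie outside this ball, or the recorded ball is no larger than it and $\varrho(c-c')\le r(x)/T$.

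Group the sets $C$ by the set of types of their points. There are $e^{O(kL)}$ groups. From each, choose a $C'$ whose cost is within a factor 2 of the infimum over the group, which is positive. For $C$ in that group, $\delta_C$ and $\delta_{C'}$, truncated at $2Tr(x)$, agree within $r(x)/T$ at both $x$ and $a(x)$.

If $\delta_C(x)\ge Tr(x)$, then $\delta_{C'}(x)\ge(T-1)r(x)$, and we apply (6.5) to both sets. Otherwise no truncation occurs, and we apply (6.1). In either case,
$$|R_C(x)-R_{C'}(x)|\lesssim\big(\delta_C(x)+\delta_{C'}(x)+r(x)\big)^\alpha/n.$$
Summing against $\mu$ proves the lemma. ∎

**6.4 Step 4: coloring.** Let $J\asymp kL$ be an integer such that the family of Lemma 6.3 has at most $e^J$ members. For each member, take the vector $v$ of Lemma 6.2. Write $v=v^{(1)}+v^{(2)}$, where $v^{(1)}$ keeps the $J$ coordinates of largest absolute value (all of them if $J\ge|X|$). Hölder's inequality and $\|v^{(2)}\|_\infty\le J^{-1/s'}\|v\|_{s'}$ give
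$$\|v^{(1)}\|_1\le J^{1/s}\|v\|_{s'},\qquad\sqrt J\,\|v^{(2)}\|_2\le J^{1/s}\|v\|_{s'}.$$

Apply Lemma 6.1 to two kinds of vectors:

- the vectors $(\mu_xg(x))_x$, for $g$ in a basis of $\mathcal V$, with $c_j=0$;
- the vectors $v^{(2)}$, with $c_j=4\sqrt J$.

Its hypothesis holds because $|X|/32+1\le|X|/16$. Replacing $\chi$ by $-\chi$ if necessary, at least $|X|/4\ge n/8$ coordinates equal $-1$.

Define $\mu'_x=(1+\chi_x)\mu_x$ on $X$, and $\mu'_x=\mu_x$ elsewhere. Since $1\in\mathcal V$, this is a probability measure. It is supported on at most $7n/8$ points. For every $C$, Lemmas 6.2 and 6.3 give
$$\Big|\int\delta_C^\alpha\,d(\mu'-\mu)\Big|=\Big|\sum_{x\in X}\chi_x\mu_xR_C(x)\Big|\lesssim\Big(\frac1n+L^6k^{1/s-1/\beta}M^{-1/s-1/(d-1)}\Big)\Lambda_C.$$
The term $1/n$ is absorbed, because $s\le\beta$ and $1/s+1/(d-1)\le1$. This proves Theorem 3.2. ∎
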